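# Average-case Complexity of Teaching Intersections of Halfspaces: Two Are Exponentially Harder than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labeled examples a teacher needs, on average, to identify a uniformly random labeling of $n$ points in $\mathbb R^d$ by an intersection of $k$ halfspaces. For one halfspace the answer is $O(d)$ on every point set, and Kumar, Singla, Yue and Chen (2020) suggested that the geometry behind this bound could be useful for richer hypothesis classes. We show that the bound fails exponentially as soon as a second halfspace is added. For every fixed $k\ge2$ and all large even $d$, we construct point sets in general position whose average teaching complexity is at least $k^{(1/4-o(1))kd}$. For two halfspaces this is $2^{d/2-o(d)}$. Without general position, we construct sets of $n$ points in dimension $O(\log^4 n)$ on which almost every intersection of two halfspaces needs $\Omega(n/\log n)$ examples, within a logarithmic factor of the whole set. The main proof uses the fact that a labeling of the moment curve has exponentially many representations, and adds points that force the teacher to rule these out almost one at a time.

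## 1 Introduction

We consider a teacher who knows a target labeling of a pool of $n$ points in $\mathbb R^d$, and who reveals labels until only one hypothesis remains consistent with them. When the hypotheses are halfspaces, they correspond to the regions of a hyperplane arrangement, and the teacher must reveal the facets of the target region. A single region can have $n$ facets. A uniformly random region, however, has $O(d)$ facets on average (Cover, 1965; Fukuda et al., 1991).

Kumar et al. (2020) developed this fact into an average-case theory of teaching. They obtained bounds linear in the dimension for regions of arrangements, for $\phi$-separable dichotomies and for rankings. They noted that these bounds are close to the VC dimension and independent of the number of hypotheses, and they pointed to more complex hypothesis classes as a further application.

In this paper we examine the first such class, intersections of $k$ halfspaces. In the dual language of halfspace queries, this replaces the target point by a target segment ($k=2$) or by a polytope with $k$ vertices. There are reasons to expect a bound near $kd$. The VC dimension is $O(kd\log k)$ (Blumer et al., 1989), and the analogous step from one conjunction to a $k$-term DNF on $d$ variables gives average teaching complexity $O(kd)$ (Lee et al., 2006). The answer turns out to be very different (Table 1).

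| Hypotheses | Pool | Average teaching complexity | Reference |
|---|---|---|---|
| One halfspace | every pool | $O(d)$ | Fukuda et al.; Kumar et al. |
| Two halfspaces | some pool in general position | $\ge 2^{d/2-o(d)}$ | Theorem 5 |
| $k$ halfspaces | some pool in general position | $\ge k^{(1/4-o(1))kd}$ | Theorem 5 |
| Two halfspaces | some pool with $d=O(\log^4n)$ | $\Omega(n/\log n)$ | Theorem 7 |

*Table 1: Average teaching complexity. In the two middle rows $k$ is fixed and $d$ is even.*

Our results are as follows.

- On suitable pools in general position, the average teaching complexity is exponential in the VC dimension for every fixed $k\geq 2$ (§4).
- On the same pools, active learning of a uniformly random target takes exponentially many label queries, even when the target can be described by $O_k(d^2)$ bits (§5).
- On suitable degenerate pools of polylogarithmic dimension, almost every target needs $\Omega(n/\log n)$ examples. The gap between the average case and the worst case then nearly disappears (§6).

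## 2 Related Work

**Average-case complexity of teaching.** The teaching model is that of Goldman and Kearns (1995). For threshold functions of $d$ Boolean variables, Anthony et al. (1995) proved an average bound of $O(d^2)$, and Anthony (2026) showed that the average is linear. Balbach (2005) treated 2-term DNF, and Lee et al. (2006) treated $k$-term DNF. For an arbitrary class $\mathcal C$, Kushilevitz et al. (1996) proved an upper bound of $O(\sqrt{|\mathcal C|})$ and matched it using the points and lines of a projective plane.

Embedding such a hard class into a geometric class does not give an average-case lower bound. The hard class may be a negligible part of the whole, and the uniform distribution on the whole is not ours to choose. Indeed, every finite class embeds into halfspaces of some dimension. Most of our work goes into making the hard targets numerous enough.

**Intersections of halfspaces.** The VC dimension is $\Theta(kd\log k)$ for $d\ge4$ (Blumer et al., 1989; Csikós et al., 2019). Zamaraeva (2016) studied teaching sets of individual intersections on integer grids. Other separations between one halfspace and two are known. Finding a consistent pair of halfspaces is NP-hard (Megiddo, 1988; Blum and Rivest, 1992), and the class has dimension complexity $2^{\Omega(d)}$ (Bun and Juvekar, 2026). These results do not concern a uniformly random target. We know of no earlier superpolynomial lower bound on the average teaching complexity of this class.

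**Origins of the techniques.** As in Kushilevitz et al. (1996), our hard targets lie below many hypotheses whose additional points are nearly disjoint. The use of lattice points on spheres is due to Behrend (1946). We also use the rank-metric codes of Delsarte (1978) and Gabidulin (1985), the pigeonhole argument of Siegel's lemma, and the standard collision count for random subset sums. In §6 we use Reed–Solomon codes, and we make two halfspaces encode a sign vector in the manner of the NP-hardness reductions above.

## 3 Teaching Intersections of Halfspaces: The Model

**Concepts induced by a pool.** A *pool* is a finite set $X\subset\mathbb R^d$. It is in *general position* if any $d+1$ of its points are affinely independent. Define
$$\mathcal C_k(X)=\bigl\{\{p\in X: f_1(p)>0,\dots,f_k(p)>0\}\ :\ f_1,\dots,f_k\text{ affine}\bigr\}.$$
We identify a concept with its labeling of $X$ and call $(f_1,\dots,f_k)$ a *representation* of it. After subtracting small constants, we may assume that no $f_l$ vanishes on $X$. We use the bound of Cover (1965): every pool of $n$ points in $\mathbb R^d$ satisfies
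$$|\mathcal C_1(X)|\le 2\sum_{i=0}^d\binom{n-1}{i}.\tag{1}$$

**The teaching framework.** A *teaching set* for a concept $c$ in a class $\mathcal C$ is a set of points on which no other concept of $\mathcal C$ agrees with $c$. Let $\mathrm{TD}(c,\mathcal C)$ be its minimum size. The *average teaching complexity* is
$$\mathrm{ATD}(\mathcal C)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\mathrm{TD}(c,\mathcal C).$$
Each concept is counted once, however many representations it has.

**Halfspace queries.** A point $p$ defines the halfspace $\{f:f(p)>0\}$ in the space of affine functions. Its label says whether this halfspace contains $\mathrm{conv}(f_1,\dots,f_k)$. For $k=1$ this is the task of Kumar et al. (2020), for a central arrangement.

**The moment curve.** Let $\gamma(t)=(t,t^2,\dots,t^d)$. We identify an affine function $f$ with the polynomial $f(\gamma(t))$ of degree at most $d$. The points of $\mathbb R^d$ then correspond exactly to the linear functionals $\lambda$ on these polynomials with $\lambda(1)=1$. Distinct points of the curve are in general position.

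**Example 1.** Let $d=4$ and $k=2$. A quartic can be negative on two prescribed disjoint intervals. A labeling of curve points with four separate negative intervals can therefore be represented in three essentially different ways, one for each pairing of the intervals. The curve labels do not distinguish these representations, but points off the curve can.

## 4 Average-case Teaching Complexity

We first describe the pool and count its concepts and their representations. We then place the points that make teaching hard.

Fix $k\ge2$, let $d$ be even and sufficiently large, and let $n\ge k^{5kd}$. Put
$$B=2\lceil d^{2/3}\rceil,\quad h=\Bigl\lceil\frac d{2B}\Bigr\rceil,\quad \kappa=\bigl\lceil k^{kh/(k-1)}\bigr\rceil,\quad K=2kh\kappa,\quad H=2hK,$$
$$Y=\{0,\dots,H\}^B,\qquad S=k^{kd/2}.$$
Choose $h_1,\dots,h_B\in\{h-1,h\}$ with sum $d/2$.

We write $a\lesssim b$ if $a\le 2^{Cd^{2/3}\log d}\,b$ for a constant $C$ depending only on $k$. Since $h$ and $\log H$ are $O_k(d^{1/3})$, this notation absorbs factors $d^{O_k(B)}$ and $H^{O_k(h)}$. Since $hB\le d/2+B$, we have
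$$|Y|^{k-1}\lesssim S.\tag{2}$$

### 4.1 Concepts and Representations Induced by the Moment Curve

Choose integers $L$ and $M$ with $|Y|^k\le L<|Y|^k+BK$ and $n=L+BKM$. The pool consists of $L$ *probes* $p_1,\dots,p_L$ and the *curve points*
$$\gamma(j+\varepsilon a+\eta i),\qquad j\in[B],\ a\in[K],\ i\in[M],$$
where $0<M\eta<\varepsilon<1/(K+1)$.

The curve points with a given $j$ form a *block*. Those with a given $(j,a)$ form a *cluster*, which has *index* $a$ and *interval* $[j+\varepsilon a,\ j+\varepsilon a+\eta M]$. A *gap* is the parameter interval between two consecutive curve points. It is *inner* if both points belong to one cluster. There are $G=BK(M-1)$ inner gaps, and by (2),
$$n-G=L+BK\lesssim k^{kd}.\tag{3}$$

Suppose all roots of a polynomial $f$ lie in cluster intervals. Let $y(f)\in\mathbb Z^B$ be the vector whose $j$th coordinate is the sum of the cluster indices of the roots in block $j$. Our first lemma, proved in Appendix B, says that a probe can evaluate any threshold function of $y(f)$.

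**Lemma 1 (Probes).** *Let $\varphi_1,\dots,\varphi_L$ be affine functions on $\mathbb R^B$ with no zero in $Y$. One can choose $\varepsilon$, $\eta$ and the probes so that the pool is in general position, and so that the following hold for every $f$ of degree $d$ with all its roots in cluster intervals.*

*(a) Each $f(p_i)$ is nonzero. Its sign depends only on the sign of the leading coefficient of $f$ and on the number of roots in each cluster interval.*

*(b) If $f$ is monic and has $2h_j$ roots in block $j$ for every $j$, then $f(p_i)$ has the sign of $\varphi_i(y(f))$.*

Most concepts on such a pool change label $kd$ times along the curve. This leads to the following count, proved in Appendix C.

**Proposition 2 (Number of concepts).** *Every pool given by Lemma 1 satisfies $|\mathcal C_k(X)|\le 3S\binom G{kd}$.*

A labeling $\tau$ of the curve points is a *balanced pattern* if it starts positive, changes only at inner gaps, and changes exactly $2kh_j$ times in block $j$. Block $j$ then contains $kh_j$ maximal negative *runs*. The *weight* of a run is the sum of the cluster indices of its two bounding gaps.

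A *splitting* of $\tau$ assigns each run to some $l\in[k]$, so that each $l$ receives $h_j$ runs from block $j$. It determines a *tuple* $x=(x_1,\dots,x_k)\in Y^k$: the $j$th coordinate of $x_l$ is the total weight assigned to $l$ in block $j$. Let $Z(\tau)$ be the set of tuples obtained in this way. Then $|Z(\tau)|\le S$, and all tuples in $Z(\tau)$ have the same sum
$$m(x)=x_1+\dots+x_k.$$
These notions do not depend on $\varepsilon$, $\eta$ or the probes. Below, $\mathbb E_\tau$ denotes the average over balanced patterns. The next result is also proved in Appendix C.

**Proposition 3 (Number of representations).** *The number of balanced patterns is $\gtrsim\binom G{kd}$, and $\mathbb E_\tau|Z(\tau)|\gtrsim S$.*

### 4.2 Lower Bound for Average Teaching Complexity: $k^{(1/4-o(1))kd}$

A *test* is an affine function on $\mathbb R^B$ with no zero in $Y$. A tuple *passes* a test if the test is positive at all $k$ of its entries. Given a list of tests, let $P(x)$ be the set of tests passed by $x$. Then
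$$\mathcal P(\tau)=\{P(x):x\in Z(\tau)\}$$
is a concept class whose points are the tests.

**Proposition 4 (Hard tests).** *There is a single list of at most $|Y|^k$ tests such that*
$$\mathbb E_\tau\sum_{c\in\mathcal P(\tau)}\mathrm{TD}(c,\mathcal P(\tau))\gtrsim S^{3/2}.$$

We sketch the idea here and give the proof in Appendix D. An affine function that vanishes at the mean of a tuple is nonnegative at all the entries only if it vanishes at all of them. When the mean is known, a test can therefore check whether the tuple lies in a prescribed flat. We use only means that lie on a sphere, so that tests designed for different means do not interfere.

We then mark a $2^{-o(d)}$ fraction of the tuples and give each a flat of dimension about $B/2$. That flat contains no other marked tuple, but on average it contains about $\sqrt S$ rival tuples with the same curve labels. Different flats have small intersections, so each example eliminates only a few rivals.

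**Theorem 5 (Main theorem).** *Fix $k\ge2$. For every sufficiently large even $d$ and every $n\ge k^{5kd}$, there is a pool $X$ of $n$ points in general position in $\mathbb R^d$ with*
$$\mathrm{ATD}(\mathcal C_k(X))\ \ge\ k^{\,kd/4-O_k(d^{2/3}\log d)}.$$

*Proof.* Pad the list from Proposition 4 to length $L$ with copies of the constant function $1$, and apply Lemma 1.

Take a balanced pattern $\tau$ and a splitting with tuple $x$. Let $f_l$ be the monic polynomial with one root in the middle of each gap bounding a run assigned to $l$. It has degree $d$, the curve points where it is negative are exactly those runs, and $y(f_l)=x_l$. By Lemma 1(b), the concept represented by $(f_1,\dots,f_k)$ labels the curve by $\tau$, the padding probes positively, and the other probes by $P(x)$.

Thus $\mathcal C_k(X)$ contains a copy of $\mathcal P(\tau)$ for every balanced $\tau$, and these copies are disjoint. A teaching set in the whole class is also a teaching set in a subclass. Propositions 3 and 4 now give
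$$\sum_{c\in\mathcal C_k(X)}\mathrm{TD}(c,\mathcal C_k(X))\gtrsim \binom G{kd}S^{3/2}.$$
Dividing by the bound of Proposition 2 gives $\mathrm{ATD}(\mathcal C_k(X))\gtrsim S^{1/2}=k^{kd/4}$. ∎

**Remark.** For odd $d$, the pool for $d-1$ placed in a hyperplane gives the same bound, although it is then in general position only within that hyperplane.

## 5 Connections to Learning Complexity

We now remove the teacher. An *active learner* queries labels of pool points adaptively and must identify the target without error.

**Corollary 6.** *On the pools of Theorem 5, every active learner makes at least $k^{(1/4-o(1))kd}$ queries in expectation when the target is uniform in $\mathcal C_k(X)$.*

*Proof.* When the learner stops, no other concept can agree with the answers it has received. The queried points are therefore a teaching set for the target. ∎

For $n=k^{5kd}$, inequality (1) gives $\log|\mathcal C_k(X)|=O_k(d^2)$. So the average query complexity is not bounded by any polynomial in $d$ and $\log n$, even for two halfspaces. Since the VC dimension is $O(kd\log k)$, both Theorem 5 and Corollary 6 are exponential in the VC dimension, with an absolute constant in the exponent.

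## 6 Teaching on Arbitrary Pools

The $O(d)$ bound for one halfspace does not require general position. If we also drop that requirement for two halfspaces, we can make almost every target nearly as hard as possible.

**Theorem 7 (Almost every target is hard).** *For infinitely many $n$ there is a pool $X$ of $n$ points in dimension $O(\log^4n)$ such that all but an $O(\log n/n)$ fraction of the concepts $c\in\mathcal C_2(X)$ satisfy*
$$\mathrm{TD}(c,\mathcal C_2(X))=\Omega(n/\log n).$$

On the same pools, a random single halfspace is taught with $O(\log^4n)$ examples on average.

The proof, in Appendix E, encodes a hard class by the slabs $\{p:|\langle z,p\rangle|<1\}$ with $z$ a sign vector. It then adds pairs of points in new dimensions. A slab can be extended to label each pair in four ways, whereas an intersection that violates the corresponding constraint can label it in at most three. After enough repetitions, the slabs account for almost all concepts.

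## 7 Discussion and Conclusion

We have shown that the linear average-case bound for one halfspace has no subexponential analogue for two, even in general position. Every target can be taught with $n$ examples. Hence Theorem 5 is optimal up to the constant in the exponent when $n=k^{5kd}$, and Theorem 7 is optimal up to a factor $O(\log n)$.

Our pools are designed to be hard, and several questions remain. Theorem 5 bounds the mean, and we do not know whether most targets can be exponentially hard in general position. We also do not know whether $\mathrm{ATD}(\mathcal C_k(X))$ is bounded independently of $n$ for fixed $k$ and $d$. If it is, the bound must be at least $k^{(1/4-o(1))kd}$. Finally, our constructions say nothing about the particular pool $\{0,1\}^d$.

## Appendix A. List of Appendices

- Appendix B proves Lemma 1 (probes).
- Appendix C proves Propositions 2 and 3 (concepts and representations).
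- Appendix D proves Proposition 4 (hard tests).
- Appendix E proves Theorem 7 (arbitrary pools).

Appendices B–D use the parameters of §4. Appendix E has its own notation.

## Appendix B. Placing the Probes: Proof of Lemma 1

Let $g(t)=\prod_{j=1}^B(t-j)^{2h_j}$ and $g_j(t)=g(t)/(t-j)$. The polynomials $1,g,g_1,\dots,g_B$ are linearly independent. Indeed, all but the first vanish at $t=1$, and the functions $1,\frac1{t-1},\dots,\frac1{t-B}$ are independent.

Choose linear functionals with $\lambda_*(1)=1$, $\lambda_0(g)=1$ and $\lambda_j(g_j)=-1$, each vanishing on the other polynomials in this list. For an affine function $\varphi(y)=c_0+\sum_jc_jy_j$, set
$$\lambda=\lambda_*+c_0\lambda_0+\varepsilon^{-1}\sum_{j=1}^Bc_j\lambda_j.$$
Since $\lambda(1)=1$, this functional is evaluation at a point of $\mathbb R^d$. We take that point as the probe for $\varphi$.

Let $\mathcal A$ be the finite set of monic polynomials of degree $d$ whose roots all have the form $j+\varepsilon a$ with $j\in[B]$ and $a\in[K]$. Repeated roots are allowed. If $f\in\mathcal A$ has $2h_j$ roots in each block $j$, then $y(f)\in Y$, and expanding the product gives
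$$f=g-\varepsilon\sum_j y(f)_j\,g_j+O(\varepsilon^2).$$
Hence $\lambda(f)=\varphi(y(f))+O(\varepsilon)$ as $\varepsilon\to0$ with everything else fixed. Choose $\varepsilon$ so small that (b) holds for all such $f\in\mathcal A$ and all the probes.

Perturb the probes slightly, preserving these signs, so that no member of $\mathcal A$ vanishes at a probe. For sufficiently small $\eta$, moving each root of a member of $\mathcal A$ within its cluster interval changes no sign at a probe. This gives (a) and (b).

The monic polynomials of degree $d$ with all roots in cluster intervals form a compact set. So (a) and (b) survive a further small perturbation of the probes. Perturb the probes one at a time, avoiding all hyperplanes spanned by curve points and earlier probes. The resulting pool is in general position. ∎

## Appendix C. Counting Concepts and Representations: Proofs of Propositions 2 and 3

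### C.1 Proof of Proposition 2

Call a member of $\mathcal C_1(X)$ *regular* if it changes label at $d$ inner gaps. A polynomial representing it has degree $d$ and one simple root in each of those gaps, so Lemma 1(a) applies.

Each choice of $d$ inner gaps and a starting sign occurs. Hence there are at least $2\binom Gd$ regular labelings. Put $U=2(en/d)^d$. By (1), $|\mathcal C_1(X)|\le U$, and the number of irregular labelings is at most
$$2\sum_{i<d}\binom{n-1}i+2\left[\binom{n-1}d-\binom Gd\right]\le 2(n-G)\sum_{i<d}\binom{n-1}i\le\frac{d(n-G)}n\,U.$$
Every concept in $\mathcal C_k(X)$ falls under at least one of three cases.

**Case 1: it has a representation with an irregular halfspace.** There are at most $\frac{d(n-G)}nU^k$ such concepts. Since $G\ge n/2$, we have $\binom G{kd}\ge(n/2kd)^{kd}$, and therefore
$$U^k\le2^k(2ek)^{kd}\binom G{kd}\le 2^kk^{3.5kd}\binom G{kd}.$$
By (3) and $n\ge k^{5kd}$, this case contributes $o(1)\binom G{kd}$ concepts.

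**Case 2: it is an intersection of $k$ regular halfspaces and changes label at $kd-i$ gaps, where $i\ge1$.** The representing polynomials have $kd$ roots in total. Each gap where the concept changes label contains one of these roots, and so it is inner. Select one root in each such gap, and record:

- these $kd-i$ gaps;
- the clusters of the $i$ unselected roots;
- the polynomial to which each of the $kd$ roots belongs;
- the signs of the $k$ leading coefficients.

These data determine the curve labels and, by Lemma 1(a), the probe labels. The contribution of this case is therefore at most
$$2^kk^{kd}\sum_{i=1}^{kd}\binom G{kd-i}(BK)^i\le 2^kk^{kd}\binom G{kd}\sum_{i\ge1}\left(\frac{kdBK}{G-kd}\right)^i=o(1)\binom G{kd}.$$

**Case 3: it is an intersection of $k$ regular halfspaces and changes label at $kd$ gaps.** There are at most $2\binom G{kd}$ choices for the curve labels. Each of the $kd$ gaps contains exactly one root of exactly one polynomial, and there are no other roots. The polynomial that turns negative at the start of a run must therefore be the one that turns positive at its end.

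If the labeling starts negative, treat the first and last runs as a single run. They belong to the same polynomial because $d$ is even. In either case there are $kd/2$ runs, and their assignment to the polynomials determines the probe labels by Lemma 1(a). This case contributes at most $2S\binom G{kd}$ concepts.

Adding the three bounds proves the proposition. ∎

### C.2 Proof of Proposition 3

Write $N_j=2kh_j$ and $N=2kh$. Then $\sum_jN_j=kd$ and $K=N\kappa$.

**Balanced patterns.** Their number is $\prod_j\binom{G/B}{N_j}$. Using $N_j!\le eN(N/e)^{N_j}$ and $(kd)!\ge(kd/e)^{kd}$, we get
$$\frac{\prod_j\binom{G/B}{N_j}}{\binom G{kd}}\ \ge\ \frac{(1-BN/G)^{kd}\,(kd)!}{B^{kd}\prod_jN_j!}\ \ge\ \frac12(eN)^{-B}\left(\frac{kd}{BN}\right)^{kd}.$$
The last factor is at least $(1-1/h)^{kd}\ge4^{-2kB}$. The ratio is thus $\gtrsim1$.

**Linear relations in one block.** A uniformly random balanced pattern selects, independently in each block $j$, a uniform $N_j$-subset of its $K(M-1)$ inner gaps. Fix $j$, and let $a_1\le\dots\le a_{N_j}$ be the cluster indices of the selected gaps. We claim that any $r$ linearly independent equations in these indices hold with probability at most $2\kappa^{-r}$.

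A given index sequence has probability at most
$$\frac{(M-1)^{N_j}}{\binom{K(M-1)}{N_j}}\le \frac{N_j!}{(K-N)^{N_j}}.$$
A solution of the equations is determined by a fixed set of $N_j-r$ of its coordinates, and these form a nondecreasing sequence in $[K]$. So there are at most $(K+N)^{N_j-r}/(N_j-r)!$ solutions. The probability is therefore at most
$$\left(\frac NK\right)^r\left(\frac{K+N}{K-N}\right)^N\le2\kappa^{-r},$$
because $N^2/K\to0$. This proves the claim.

**Collisions in one block.** The run weights are $s_i=a_{2i-1}+a_{2i}$. Let $\pi,\pi':[kh_j]\to[k]$ be assignments taking each value $h_j$ times. Say that they *collide* if they give the same total weight to every $l\in[k]$.

Form the multigraph on $[k]$ with an edge from $\pi(i)$ to $\pi'(i)$ for each $i$. The collision equations in the $s_i$ are given by its incidence matrix. If its connected components have sizes $k_1,\dots,k_c$, the equations have rank $k-c$. The collision probability is then at most $2\kappa^{-(k-c)}$.

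For fixed $\pi$ and a fixed partition of $[k]$ into components, the number of possible $\pi'$ is at most
$$\prod_{u=1}^c k_u^{\,k_uh}\le\prod_{u=1}^c\kappa^{k_u-1}=\kappa^{k-c}.$$
Here we used that $v^{v/(v-1)}$ is increasing for $v>1$. There are at most $k^k$ partitions of $[k]$. So the expected number of assignments colliding with $\pi$, including $\pi$ itself, is at most $2k^k$.

The number of distinct vectors of total weights is the sum, over $\pi$, of the reciprocal of the number of assignments colliding with $\pi$. By Jensen's inequality, its expectation is at least
$$\frac1{2k^k}\cdot\frac{(kh_j)!}{(h_j!)^k}\ \ge\ \frac{k^{kh_j}}{2k^k(kh+1)^k}.$$
Finally, $|Z(\tau)|$ is the product of these independent counts over the $B$ blocks. Hence $\mathbb E_\tau|Z(\tau)|\gtrsim k^{kd/2}=S$. ∎

## Appendix D. Construction of the Hard Tests: Proof of Proposition 4

### D.1 Relevant Lemmas

Spheres of radius zero are allowed. A tuple *lies in* a flat if all its entries do, and $\mathrm{aff}(x)$ denotes the affine hull of the entries of $x$.

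**Lemma 8 (Testing a flat).** *Let $\Sigma\subset\mathbb R^B$ be a sphere with center $o$, and let $m\in\Sigma$. Let $F$ be a flat through $m/k$ whose directions are orthogonal to $m-o$. There is a test such that a tuple $z\in Y^k$ with $m(z)\in\Sigma$ passes it if and only if $m(z)=m$ and $z$ lies in $F$.*

*Proof.* The function $\nu(y)=\langle m-o,\ y-m/k\rangle$ vanishes on $F$. If $m(z)\in\Sigma\setminus\{m\}$, then
$$\sum_l\nu(z_l)=\langle m-o,\ m(z)-m\rangle=-\tfrac12\|m(z)-m\|^2<0.$$
Choose an affine function $\psi$ that vanishes on $F$ and at no point of the finite set $Y\setminus F$. For small $\delta>0$, the function $\chi=\nu+\delta\psi$ has no zero in $Y\setminus F$, and $\sum_l\chi(z_l)<0$ still holds for all the tuples above. Each of those tuples has an entry where $\chi$ is negative.

If instead $m(z)=m$, then $\sum_l\chi(z_l)=k\chi(m/k)=0$. So $\chi$ is nonnegative at all entries exactly when it vanishes at all entries, that is, when $z$ lies in $F$. The required test is $\chi+\delta'$ for sufficiently small $\delta'>0$. ∎

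Put $R=kH$. A *random sphere* has its center $o$ uniform in $\{-2R,\dots,2R\}^B$ and its squared radius independently uniform in $\{0,\dots,BR^2\}$.

**Lemma 9 (Random tangency).** *Let $y,w_1,\dots,w_r\in\{-R,\dots,R\}^B$ with $r\le2k$. With probability $\gtrsim1$, a random sphere contains $y$ and satisfies $y-o\perp w_i$ for all $i$.*

*Proof.* The map $v\mapsto(\langle v,w_i\rangle)_{i\le r}$ takes at most $(2BR^2+1)^r$ values on $\{0,\dots,R\}^B$. Take a largest fiber and subtract one of its elements from all of them. This gives at least $(R+1)^B(2BR^2+1)^{-r}$ vectors $v\in\{-R,\dots,R\}^B$ orthogonal to every $w_i$.

Each such $v$ gives an admissible center $o=y-v$ and an admissible squared radius $\|v\|^2$. The probability is therefore at least $4^{-B}(2BR^2+1)^{-r-1}\gtrsim1$. ∎

Let $\theta=\lceil2k\log_2(H+1)\rceil$. Then $\theta=O_k(h)$, so $\theta<B/2$ and $(H+1)^{k\theta}\lesssim1$.

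**Lemma 10 (Delsarte; Gabidulin).** *There is a set $\mathcal T$ of at least $|Y|^k$ square $0/1$ matrices of order $B/2$ such that the difference of any two distinct members has real kernel of dimension at most $\theta$.*

*Proof.* Take the matrices, in a fixed basis, of the $\mathbb F_2$-linear maps $\xi\mapsto\sum_{i=0}^\theta\alpha_i\xi^{2^i}$ on $\mathbb F_{2^{B/2}}$. A nonzero polynomial of this form has at most $2^\theta$ roots. Hence there are $2^{(\theta+1)B/2}\ge|Y|^k$ distinct matrices, and their differences have rank at least $B/2-\theta$ modulo 2. The real rank is no smaller. ∎

For $T\in\mathcal T$ and $w=(w',w'')\in\mathbb R^{B/2}\times\mathbb R^{B/2}$, write $\Lambda_Tw=w''-Tw'$.

### D.2 Marked Tuples and Their Rivals

Make the following choices independently:

- random spheres $\Sigma_0,\dots,\Sigma_k$, with centers $o_0,\dots,o_k$;
- a uniform set $J\subset[B]$ of size $k-1$;
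- uniform vectors $u_1,\dots,u_k\in\{0,\dots,H\}^{k-1}$;
- a uniform injection $x\mapsto T_x$ from $Y^k$ to $\mathcal T$.

A tuple $x\in Y^k$ is *aligned* if projection onto the coordinates in $J$ is injective on $\mathrm{aff}(x)$ and sends each $x_l$ to $u_l$. An aligned tuple is *marked* if
$$m(x)\in\Sigma_0,\qquad x_l-x_1\perp m(x)-o_0,\qquad x_l\in\Sigma_l\qquad\text{for all }l\in[k].$$
For a marked tuple $x$, define
$$W_x=\{w\in\mathbb R^B:\ w_J=0,\ \ \Lambda_{T_x}w=0,\ \ w\perp m(x)-o_0,\ \ w\perp x_l-o_l\text{ for all }l\in[k]\}$$
and $F_x=\mathrm{aff}(x)+W_x$. A *rival* of $x$ is an aligned tuple $z\ne x$ with $m(z)=m(x)$ and $z_l-x_l\in W_x$ for every $l$.

**Lemma 11.** *Let $z$ be aligned.*

*(a) If $z$ lies in $F_x$ for a marked $x$, then $z_l-x_l\in W_x$ for all $l$. If $z$ is also marked, then $z=x$. In particular, no rival is marked.*

*(b) If $z$ lies in $\mathrm{aff}(z')$ for an aligned $z'$, then $z=z'$.*

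*Proof.* For (a), write $z_l=v+w$ with $v\in\mathrm{aff}(x)$ and $w\in W_x$. Since $w_J=0$, both $v$ and $x_l$ project to $u_l$. Injectivity gives $v=x_l$. Moreover $w\perp x_l-o_l$, so
$$\|z_l-o_l\|^2=\|x_l-o_l\|^2+\|w\|^2.$$
If $z_l\in\Sigma_l$, this forces $w=0$.

For (b), the points $z_l$ and $z'_l$ of $\mathrm{aff}(z')$ both project to $u_l$, so they are equal. ∎

We now define the tests by Lemma 8, always with the sphere $\Sigma_0$. Each marked $x$ receives the test for the sum $m(x)$ and the flat $F_x$. Each tuple $z$ that is a rival of some marked $x$ receives the test for $m(z)$ and $\mathrm{aff}(z)$. The lemma applies in the second case because $m(z)=m(x)$ and $\mathrm{aff}(z)\subseteq F_x$. There are at most $|Y|^k$ tests, and they do not depend on $\tau$.

Let $\rho(\tau)$ be the number of pairs $(x,z)\in Z(\tau)^2$ such that $x$ is marked and $z$ is a rival of $x$.

**Lemma 12.** *For every outcome of the random choices and every balanced $\tau$,*
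$$\sum_{c\in\mathcal P(\tau)}\mathrm{TD}(c,\mathcal P(\tau))\ \ge\ \frac{\rho(\tau)}{(H+1)^{k\theta}}.$$

*Proof.* All marked tuples and rivals have their sums on $\Sigma_0$, so Lemma 8 describes the tests they pass. By Lemma 11, a marked tuple passes its own test and no other. Distinct marked tuples therefore give distinct concepts.

Fix a marked $x\in Z(\tau)$. Each rival $z$ of $x$ passes both the test of $x$ and its own test, so $P(x)\subsetneq P(z)$. For each rival $z\in Z(\tau)$, a teaching set for $P(x)$ must thus contain a test that $z$ passes, other than the test of $x$. We bound how many rivals of $x$ can pass one such test.

The test of a rival $z'$ is passed by no aligned tuple except $z'$, by Lemma 11(b).

If a rival $z$ of $x$ passes the test of a marked $x'\ne x$, then Lemma 11(a) gives
$$z_l\in(x_l+W_x)\cap(x'_l+W_{x'})\qquad\text{for all }l.$$
A vector $(w',w'')\in W_x\cap W_{x'}$ satisfies $w''=T_xw'=T_{x'}w'$. By Lemma 10, each displayed intersection therefore has dimension at most $\theta$. It projects injectively onto some $\theta$ coordinates, so it contains at most $(H+1)^\theta$ points of $Y$. At most $(H+1)^{k\theta}$ rivals of $x$ pass this test.

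Thus $\mathrm{TD}(P(x),\mathcal P(\tau))$ is at least the number of rivals of $x$ in $Z(\tau)$ divided by $(H+1)^{k\theta}$. Summing over the marked $x\in Z(\tau)$ proves the lemma. ∎

### D.3 Proof of Proposition 4

By Lemma 12, it suffices to find an outcome with $\mathbb E_\tau\,\rho(\tau)\gtrsim S^{3/2}$.

Fix $\tau$. The affine hull of any tuple has dimension at most $k-1$, so it projects injectively onto some set of $k-1$ coordinates. Hence one such set $J_\tau$ works for all tuples in a subset $Z'\subseteq Z(\tau)$ with $|Z'|\ge|Z(\tau)|/B^k$.

For $T\in\mathcal T$, call $x,z\in Z'$ *$T$-equivalent* if, for every $l$, the entries $x_l$ and $z_l$ have the same $J_\tau$-coordinates and the same image under $\Lambda_T$. Since $m(x)=m(z)$, it is enough to check $l\le k-1$. Each coordinate of $\Lambda_T$ takes at most $BH+1$ values on $Y$. By (2), the number of equivalence classes is at most
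$$Q=\bigl((H+1)^k(BH+1)^{B/2}\bigr)^{k-1}\lesssim S^{1/2}.$$
By Cauchy–Schwarz, for every $T$ the number of ordered pairs of distinct $T$-equivalent tuples is at least
$$\frac{|Z'|^2}Q-|Z'|\ \ge\ \frac{|Z(\tau)|^2}{B^{2k}Q}-S.\tag{4}$$

Take such a pair $(x,z)$ and condition on $T_x=T$. Then $x$ is marked and $z$ is its rival whenever the following independent events occur.

1. $J=J_\tau$, and each $u_l$ is the $J_\tau$-projection of $x_l$.
2. $\Sigma_0$ contains $m(x)$, and $m(x)-o_0$ is orthogonal to all the vectors $x_l-x_1$ and $z_l-x_l$.
3. For each $l\in[k]$, the sphere $\Sigma_l$ contains $x_l$, and $x_l-o_l$ is orthogonal to $z_{l'}-x_{l'}$ for all $l'\in[k]$.

The first event has probability at least $B^{-k}(H+1)^{-k^2}$. The other two have probability $\gtrsim1$ by Lemma 9. These bounds are uniform in $\tau$, $T$, $x$ and $z$.

Each $T_x$ is uniform in $\mathcal T$. So by linearity of expectation, (4) and Proposition 3, the expectation of $\mathbb E_\tau\,\rho(\tau)$ over the random choices is
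$$\gtrsim\ \frac{\mathbb E_\tau|Z(\tau)|^2}{B^{2k}Q}-S\ \ge\ \frac{(\mathbb E_\tau|Z(\tau)|)^2}{B^{2k}Q}-S\ \gtrsim\ S^{3/2}.$$
Some outcome attains at least this expectation. ∎

## Appendix E. Almost Every Target Is Hard: Proof of Theorem 7

### E.1 A Hard Class and Its Encoding

Let $q$ be a large prime and $r=\lceil2\log_2q\rceil$. Define a class $\mathcal D$ on $[2r]\times\{0,\dots,q-1\}$ whose members are:

- the empty set;
- the $q^{r+1}$ graphs of polynomials over $\mathbb F_q$ of degree at most $r$;
- the *partial graphs*, meaning the $r$-element sets with distinct first coordinates.

There are $\binom{2r}rq^r\ge q^{r+2}$ partial graphs. Each is properly contained in $q$ graphs, and no two of these graphs share a further point. Every partial graph therefore needs at least $q$ teaching examples in $\mathcal D$.

**Lemma 13 (Encoding).** *For some $D=O(\log^2q)$ there are distinct vectors $a_{i,y}\in\mathbb Z^D$, indexed by $[2r]\times\{0,\dots,q-1\}$ and spanning a subspace of dimension $O(\log q)$, with the following properties. Each $\langle z,a_{i,y}\rangle$ with $z\in\{\pm1\}^D$ is even, and*
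$$\mathcal D=\bigl\{\{(i,y):\langle z,a_{i,y}\rangle=0\}\ :\ z\in\{\pm1\}^D\bigr\}.$$

*Proof.* Take nonnegative integer variables $\alpha_0,\dots,\alpha_r$ and $w_i,w_i',s_i$ for $i\in[2r]$, each written with $\lceil3\log_2q\rceil$ bits. Take further bits $\mu,\beta_1,\dots,\beta_{2r}$. Consider the equations
$$w_i+w_i'=q-1,\qquad w_i+qs_i=\sum_{j=0}^r\alpha_j\,(i^j\bmod q)\quad(i\in[2r]),\qquad\sum_i\beta_i=r(1+\mu).$$
Write them as $E_1=E_2=\dots=0$, where each $E_j$ is an integer affine function of the $O(\log^2q)$ bits.

An assignment of the bits *selects* $(i,y)$ if all these equations hold, $w_i=y$ and $\beta_i=1$. If an equation fails, the selected set is empty. Otherwise it is a graph when $\mu=1$ and a partial graph when $\mu=0$. All members of $\mathcal D$ occur.

For a sufficiently large integer $W$, the pair $(i,y)$ is selected exactly when
$$A_{i,y}=(w_i-y)+W(\beta_i-1)+\sum_{j\ge1}W^{j+1}E_j$$
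vanishes. These affine functions are distinct and span a space of dimension at most $4r+2$.

Write the $j$th bit as $(1+z_0z_j)/2$, with $z_0,z_j\in\{\pm1\}$. Then $2z_0A_{i,y}$ becomes an integer linear form $\langle z,a_{i,y}\rangle$ with even values. The map from affine functions to coefficient vectors is linear and injective, so the vectors $a_{i,y}$ have all the required properties. ∎

### E.2 Forcing a Slab

Choose $0<\eta<1/2$ with $2\eta\|a_{i,y}\|_1<1$ for all $(i,y)$. In $\mathbb R^D$, put
$$V_+=\{\pm(1-\eta)e_j:j\in[D]\},\qquad V_-=\{\pm(1+\eta)e_j:j\in[D]\}.$$
Call an intersection of two halfspaces *good* if it contains $V_+$ and is disjoint from $V_-$. For every $z\in\{\pm1\}^D$, the slab $\{p:|\langle z,p\rangle|<1\}$ is good. By Lemma 13, these slabs induce all members of $\mathcal D$ on the points $a_{i,y}$.

**Lemma 14.** *Every good intersection induces a member of $\mathcal D$ on the points $a_{i,y}$.*

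*Proof.* The intersection contains the origin, so it has the form $\{p:\langle v_1,p\rangle<1,\ \langle v_2,p\rangle<1\}$. Since it contains $V_+$, all coordinates of $v_1$ and $v_2$ have absolute value less than $1/(1-\eta)$. Since it avoids $V_-$, in each coordinate one of the two vectors is at least $1/(1+\eta)$ and the other is at most $-1/(1+\eta)$.

Hence some $z\in\{\pm1\}^D$ satisfies $\|v_1-z\|_\infty\le2\eta$ and $\|v_2+z\|_\infty\le2\eta$. Replacing $v_1,v_2$ by $z,-z$ changes each inner product with $a_{i,y}$ by less than 1. As $\langle z,a_{i,y}\rangle$ is even, the point $a_{i,y}$ lies in the intersection exactly when $\langle z,a_{i,y}\rangle=0$. ∎

### E.3 Proof of Theorem 7

Let $b$ be an integer to be chosen. For each $v\in V_+\cup V_-$, introduce $b$ new coordinate directions. For each such direction $e$, form a *pair* of points:
$$\{v-e,\ v+e\}\quad\text{if }v\in V_+,\qquad\qquad\{v+e,\ v+2e\}\quad\text{if }v\in V_-.$$
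The pool $X\subset\mathbb R^{D+4Db}$ consists of the points $a_{i,y}$ and these $4Db$ pairs. An intersection in this larger space is good if its restriction to $\mathbb R^D$ is good.

**Good intersections label the pairs freely.** Start with a slab, given by $1-\langle z,\cdot\rangle$ and $1+\langle z,\cdot\rangle$ on $\mathbb R^D$. The slopes of these two functions in a new direction affect only the corresponding pair.

If $v\in V_+$, both functions are positive at $v$. The first can keep or remove $v+e$ while keeping $v-e$. The second can keep or remove $v-e$ while keeping $v+e$.

If $v\in V_-$, one function is positive at $v$ and the other is negative. The positive one can keep or remove $v+2e$ while keeping $v+e$. The negative one can keep or remove $v+e$ while keeping $v+2e$.

So all four labelings of each pair occur, independently across pairs. By Lemma 14, good intersections give exactly $|\mathcal D|\cdot4^{4Db}$ concepts, namely every member of $\mathcal D$ combined with every labeling of the pairs.

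**Other intersections give few concepts.** A convex set that misses $v\in V_+$ cannot contain both $v-e$ and $v+e$. A convex set that contains $v\in V_-$ cannot contain $v+2e$ without $v+e$. So if the requirement at $v$ fails, each of its $b$ pairs has at most three possible labelings.

The $2rq$ points $a_{i,y}$ span a space of dimension $O(\log q)$. By (1), intersections of two halfspaces label them in at most $2^{O(\log^2q)}$ ways. The number of concepts given by intersections that are not good is thus at most
$$2^{O(\log^2q)}\cdot4D\cdot(3/4)^b\cdot4^{4Db}.$$
Choose $b=O(\log^2q)$ so that this is at most $4^{4Db}$.

**Counting the hard targets.** For each labeling of the pairs, $\mathcal C_2(X)$ contains a copy of $\mathcal D$ with that labeling. Every concept that induces a partial graph therefore needs at least $q$ examples. The other concepts form a fraction at most
$$\frac{q^{r+1}+2}{q^{r+2}}\le\frac2q$$
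of the class. Finally, $n=2rq+8Db=\Theta(q\log q)$, so $q=\Theta(n/\log n)$, and the dimension is $D+4Db=O(\log^4n)$. ∎
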